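# THE KERNEL DECIDES – WHEN ALGORITHMS CAN COMPUTE UNCERTAINTY QUANTIFICATIONS IN NOISY IMAGING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interval neural networks enclose the output of a pre-trained network between pixelwise bounds. Gazdag, Antun and Hansen showed that they can be non-computable from inexact, noiseless training data. We determine exactly when they can be computed from noisy measurements $y=Ax+\sigma e$, where $A$ is a convolution on planar images with $N$ channels and $x$ is a random image with a finite range of dependence. At every noise level, optimal interval networks can be computed to arbitrary accuracy if and only if $\operatorname{rank}(A)\in\{0,N\}$. In that case one receptive field suffices for all image distributions of a given stride and range, and training tolerates data poisoning. For every other $A$, the necessary receptive field exceeds every computable bound. This holds even when the image distribution is given exactly and the optimal reconstruction map is computable. The accuracy at which algorithms break down is, up to constant factors, the error of reconstructing the image from noiseless measurements.

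**Contents.** 1. Introduction · 2. Imaging problems and interval neural networks · 3. Main theorems · 4. Connection to previous work · 5. Mathematical preliminaries · 6. Proof of the main results · Appendix A

## 1. Introduction

A neural network that reconstructs an image is of limited use unless one also knows which pixels to trust. Interval neural networks, proposed by Oala et al. [21], supply this information by enclosing a pre-trained network between a lower and an upper network. Gazdag, Antun and Hansen [10] asked whether such networks can be computed whenever they exist. They gave a negative answer for every sampling matrix with $1\le\operatorname{rank}(A)<N$. Their obstruction is a discontinuity: finite precision cannot tell whether two noiseless training measurements coincide, and the minimisers of the training objective depend on the answer.

In practice measurements are noisy, and one wants the intervals that are optimal for the distribution of the data. In any fixed dimension, Gaussian noise makes these intervals depend continuously on the distribution, and the obstruction disappears (see Lemmas 5.1 and 5.2). Imaging networks, however, are convolutional, and the same weights are used on images of every size. This leads to the following question:

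> *For which noisy imaging problems can an algorithm compute the optimal uncertainty quantification, with a guarantee that does not depend on the size of the image?*

We answer it for all finite convolution operators and for image distributions with a finite range of dependence. These include the distributions produced by convolutional generators. The rank condition of [10] turns out to be both necessary and sufficient for failure.

1. If $A$ has full column rank, optimal intervals can be learned from finitely many corrupted patches, at every noise level. This includes ill-posed deblurring problems.
2. If $A\neq0$ has deficient rank, computing the intervals to a fixed accuracy would solve an undecidable problem. Here the input is exact, and optimal reconstruction remains computable.

Both statements concern the influence of distant measurements on the uncertainty at one pixel. In the plane, the information entering a square through its boundary is worth no more than a typical fluctuation of the noise inside it. We use this to bound the influence of distant measurements on everything that $A$ sees. In the kernel of $A$ there is no such bound. Whether an invisible detail is present can be encoded in faint statistical evidence, far away, whose very existence is undecidable.

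**1.1. Notation.** Distances in $\mathbb Z^2$ are in the maximum norm, and $B_R=\{-R,\dots,R\}^2$. The restriction of a field $w$ to a set $S$ is $w_S$. We write $|\cdot|$ for the Euclidean norm and $t_+=\max\{t,0\}$. Lipschitz constants on $\mathbb R^k$ refer to $\|\cdot\|_\infty$, as does the 1-Wasserstein distance $\mathcal W$. Mutual information $I(\cdot\,;\cdot)$ is in nats. Algorithms are Turing machines, and numerical parameters are rational.

## 2. Imaging problems and interval neural networks

**2.1. Convolutional inverse problems.** To obtain statements that are free of the image size, we work on the whole lattice. An *image* is a map $x:\mathbb Z^2\to[-1,1]^N$, and the measurements are

$$y=Ax+\sigma e,\qquad (Ax)_p=\sum_{u\in B_a}A_u\,x_{p+u},\qquad A_u\in\mathbb Q^{m\times N}. \tag{2.1}$$

Here $\sigma>0$, and the entries of $e$ are standard Gaussians, independent of each other and of $x$. Rescaling $A$ and $\sigma$ together, we assume that the absolute values of all entries of all the $A_u$ sum to at most $1$. We set

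$$\hat A(\xi)=\sum_u A_u\exp(\mathrm i\,u\cdot\xi),\qquad \operatorname{rank}(A)=\max_{\xi\in[0,2\pi]^2}\operatorname{rank}\hat A(\xi).$$

Denoising, and deblurring with any non-zero finite filter, have rank $N$. Super-resolution, demosaicing and periodic inpainting have $1\le \operatorname{rank}(A)<N$, once the pixels of a period are grouped into channels.

Fix a *stride* $b\ge1$. The *cell* with index $c\in\mathbb Z^2$ is $bc+\{0,\dots,b-1\}^2$. An *entry* is a pair consisting of a pixel and a channel, and $\mathcal I$ is the set of the $Nb^2$ entries of cell $0$. A random field is *$r$-dependent* if its restrictions to any two sets at distance greater than $r$ are independent. For $r\geq 1$, let $\mathcal P(b,r)$ be the set of laws of $r$-dependent random images that are invariant under shifts by $b\mathbb Z^2$. We call these laws *priors*.

A *generator* $G$ is a finite table with rational values, which maps patterns on a window $B_k$ over a finite alphabet to images on one cell. Given independent uniform letters $(z_c)_{c\in\mathbb Z^2}$, it fills cell $c$ with $G(z_{c+B_k})$. This is an exact finite description of a prior in $\mathcal P(b,(2k+1)b)$.

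**2.2. Optimal interval neural networks.** A *network of radius $R$* (and stride $b$) is a ReLU network with rational weights that is applied to $y_{bc+B_R}$ to produce the output on cell $c$, for every $c$.

Let $\Phi$ be a pre-trained network, or more generally a reconstruction map with integrable outputs. The expected value per entry of the objective in [10, 21] is

$$\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\mathbb E\Big[(x_i-\overline\phi_i(y))_+^2+(\underline\phi_i(y)-x_i)_+^2+\beta\big(\overline\phi_i(y)-\underline\phi_i(y)\big)\Big]. \tag{2.2}$$

As in [10], the constraint is $\underline\phi\le\Phi\le\overline\phi$. Throughout, $0<\beta\le1/4$.

For a probability measure $\nu$ on $[-1,1]$, let $\overline\Psi(\nu)$ and $\underline\Psi(\nu)$ be the unique real solutions of

$$\int\big(t-\overline\Psi(\nu)\big)_+\,d\nu(t)=\frac\beta2=\int\big(\underline\Psi(\nu)-t\big)_+\,d\nu(t).$$

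Conditionally on $y$, the objective splits into convex functions of the individual endpoints. Differentiating these shows that its minimiser over all measurable maps is unique almost surely, and equals

$$\underline\phi^*_i=\min\{\Phi_i,\underline\Psi(\pi_i)\},\qquad \overline\phi^*_i=\max\{\Phi_i,\overline\Psi(\pi_i)\},\qquad \pi_i=\operatorname{Law}(x_i\mid y). \tag{2.3}$$

We call a pair $(\underline\phi,\overline\phi)$ *$\varepsilon$-accurate* if

$$\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\mathbb E\Big[|\underline\phi_i-\underline\phi_i^*|+|\overline\phi_i-\overline\phi_i^*|\Big]\le\varepsilon. \tag{2.4}$$

**Remark 2.1** (Existence). By martingale convergence, $\operatorname{Law}(x_i\mid y_{B_R})\to\pi_i$ almost surely. Lemmas 5.1, 5.2 and A.1 then show that $\varepsilon$-accurate interval networks exist for every $A$, every prior, every network $\Phi$ and every $\varepsilon>0$.

## 3. Main theorems

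**3.1. Preliminaries.** A *training set* consists of $n$ independent patches of $x$ on a common square. In a *$\delta$-corruption*, an adversary who sees the patches moves every value by at most $\delta$, and replaces at most $\delta n$ patches arbitrarily. The algorithm receives the result as rational numbers. This covers both inexact input and data poisoning.

We also need to measure how well the noiseless problem can be solved. For $K\in\mathbb N$ and an entry $i$ at pixel $p$, let

$$\eta_{K,i}(\mu)=\inf_f\ \mathbb E_{x\sim\mu}\big|x_i-f\big((Ax)_{p+B_K}\big)\big|,\qquad \eta_K(\mu)=\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\eta_{K,i}(\mu),$$

where $f$ ranges over the $K$-Lipschitz functions.

**3.2. The dichotomy.**

**Theorem 3.1** (The kernel decides). *Fix $A$, $\sigma>0$ and $\beta\in(0,1/4]$. The following are equivalent.*

- (i) $\operatorname{rank}(A)\in\{0,N\}$.
- (ii) *For all $b,r,\varepsilon$ there is an $R$ such that every prior in $\mathcal P(b,r)$ and every network $\Phi$ admit $\varepsilon$-accurate interval networks of radius $\max\{R,\operatorname{radius}(\Phi)\}$.*
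- (iii) *There is an algorithm that, given $b,r,\varepsilon$ and a network $\Phi$, reads finitely many patches to finite precision and returns $\varepsilon$-accurate interval networks with probability at least $2/3$, for every prior in $\mathcal P(b,r)$.*
- (iv) *There is an algorithm that, given a generator, a network $\Phi$ and $\varepsilon$, returns $\varepsilon$-accurate interval networks.*

This follows from two stronger statements.

**Theorem 3.2** (Existence of algorithms). *From $A,\sigma,\beta,b,r,K,\varepsilon$ one can compute $R$, $n$, $\delta>0$ and a procedure that turns $n$ patches on $B_{R+a}$ into networks $\underline\psi,\overline\psi$ of radius $R$, with the following property. For every $\mu\in\mathcal P(b,r)$, with probability at least $1-\varepsilon$ over the training set, the pair*

$$\big(\min\{\Phi,\underline\psi\},\ \max\{\Phi,\overline\psi\}\big)\quad\text{is}\quad\Big(\frac{24}{\beta}\,\eta_K(\mu)+\varepsilon\Big)\text{-accurate}$$

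*for every $\delta$-corruption and every $\Phi$. If $\operatorname{rank}(A)=N$, then one can compute a $K$ such that $\eta_K\le\varepsilon$ on all of $\mathcal P(b,r)$.*

**Theorem 3.3** (Non-existence of algorithms). *Let $1\le\operatorname{rank}(A)<N$. There are $K_A\in\mathbb N$ and $c_A,\eta_A>0$, depending only on $A$, with the following property. Let $\beta\in(0,1/4]$, $\sigma_0>0$, $\eta\in(0,\eta_A]$ and $\tau\in(0,1]$. Then there are a stride $b$ and a computable family of generators $G_T$, with priors $\mu_T\in\mathcal P(b,3b)$ satisfying $\eta_{K_A}(\mu_T)\le\eta$, such that the following hold for every $\sigma\in(0,\sigma_0]$.*

- (a) *From $T$ and $\varepsilon$ one can compute a network $\Phi^{T,\varepsilon}$, of radius independent of $T$, with $\mathbb E|\Phi^{T,\varepsilon}_i-\mathbb E[x_i\mid y]|\le\varepsilon$ for all $i$.*
- (b) *Let $\Phi$ be the optimal reconstruction map $\mathbb E[x\mid y]$, any of the networks in (a), or $0$. No computable function of $T$ bounds the smallest radius of a $c_A\eta$-accurate pair. No algorithm, even a randomised one with success probability greater than $1/2$, computes a $c_A\eta$-accurate pair of networks for every $T$.*
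- (c) *There is a prior $\mu_\circ$, independent of $T$ and $\tau$, that can be coupled with each $\mu_T$ so that the two images differ by at most $\tau$ in every entry.*

The radius bound in (b) holds for arbitrary measurable maps. In particular it covers every activation function, and convolutional networks with interval weights as in [21].

**3.3. Consequences of the main theorems.**

1. *(The breakdown epsilon is the noiseless error.)* In the setting of Theorem 3.3, consider all generators with priors in $\mathcal P(b,3b)$ and $\eta_{K_A}\le\eta$. Every accuracy above $24\eta/\beta$ can be attained, and the accuracy $c_A\eta$ cannot. Thus the uncertainty created by noise is computable, while the uncertainty already present without noise need not be.
2. *(Uncertainty is harder than reconstruction.)* On one and the same family of problems, the optimal reconstruction is computable to every accuracy and its uncertainty is not.
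3. *(Wrong certainty or failure of sharpness.)* In the hard examples, each cell either contains a detail from the kernel or does not. For some $T$ the measurements reveal which, with high confidence. A network of insufficient radius produces intervals that are statistically independent of the answer, and so commits one of the two errors described in [10].
4. *(Data poisoning.)* For rank $N$, a small poisoning budget is harmless, uniformly over $\mathcal P(b,r)$. For $1\le\operatorname{rank}(A)<N$, an arbitrarily faint change of the images can move the optimal intervals by a fixed amount (Remark 6.12).

**Remark 3.4** (Scope). These are results on computability, and we make no claim of efficiency. Already our radius bound for denoising is doubly exponential in $\varepsilon^{-2}$. The proof of Theorem 3.2 uses the dimension of the lattice, and does not settle the case of volumes. Finally, [10] concerns the empirical objective and we treat its expectation, so neither result implies the other.

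## 4. Connection to previous work

**Computational barriers in AI.** The question, the rank condition and the idea of granting the algorithm an optimal pre-trained network come from L. Gazdag, V. Antun and A. Hansen [10]. Breakdown epsilons were introduced by A. Bastounis, A. Hansen and V. Vlačić [4], and applied to neural networks by M. Colbrook et al. [7]. These barriers exploit inexact input, whereas a generator is a finite exact input. N. Gottschling et al. [13] showed how the kernel causes hallucinations. D. Iagaru et al. [16] give convergent algorithms for worst-case ambiguity in a fixed dimension.

**Computability of conditioning.** N. Ackerman, C. Freer and D. Roy [2] showed that conditioning is non-computable in general, and computable under smooth noise in finite dimension. Theorem 3.3 shows that Gaussian noise no longer suffices when the guarantee must be independent of the image size. Lemma 5.1 is a standard stability property of Bayes' rule; see B. Sprungk [23].

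**Local inference.** The closest precursor of Theorem 3.2 is due to A. El Alaoui and A. Montanari [9]. They proved that posterior marginals of discrete pairwise models on amenable graphs are local once a fraction of the unknowns is revealed, for almost every value of that fraction. Lemma 6.1 is a Gaussian version of their boundary argument. We need a conclusion at a prescribed noise level, without side information and uniformly in the prior. F. Hu et al. [15] obtain local denoisers under a decay assumption on conditional mutual information. M. Nguyen et al. [20] model trained convolutional networks by local posterior means. The networks of Theorem 3.2 likewise approximate functionals of an empirical patch posterior.

**Disordered systems in the plane.** The comparison of boundary effects with bulk fluctuations is due to Y. Imry and S. Ma [17], and was made rigorous by M. Aizenman and J. Wehr [3]. Quantitative versions, with iterated logarithmic rates like ours, are due to S. Chatterjee [6] and P. Dario, M. Harel and R. Peled [8]. Lemma 6.2 is an overlap bound in the spirit of [5]. Those works concern Gibbs measures with independent disorder. Here the measurements are dependent, and the prior need not be a Markov field.

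**Synchronisation and undecidability.** P. Rebeschini and R. van Handel [22] showed that noisy products of neighbouring signs can create long-range dependence in a posterior, and pointed to symmetries of the observations as the cause. Lemma 6.9 is a known type of Peierls estimate; see also E. Abbe et al. [1] and A. Globerson et al. [11]. Our source of undecidability is J. Kari's theorem [18]. For other undecidable questions about planar invariant measures, see [12, 24]. Our construction makes the breaking of the sign symmetry undecidable, in a way that survives a fixed amount of noise.

## 5. Mathematical preliminaries

**5.1. Stability in a fixed dimension.** Let $H$ be a rational matrix and $\nu$ a probability measure on a cube $[-1,1]^k$. Write $p_\nu$ for the density of $Hx+\sigma e$ when $x\sim\nu$, and

$$\nu^y(dx)\propto\exp\big(-|y-Hx|^2/2\sigma^2\big)\,\nu(dx)$$

for the posterior.

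**Lemma 5.1.** *From $H$, $\sigma$ and $Y>0$ one can compute $\Gamma$ such that, whenever $\|y\|_\infty,\|y'\|_\infty\le Y$,*

$$\mathcal W\big(\nu^y,(\nu')^{y'}\big)+|p_\nu(y)-p_{\nu'}(y')|\le\Gamma\big(\mathcal W(\nu,\nu')+\|y-y'\|_\infty\big).$$

*Proof.* On the relevant compact set, the likelihood $L(x,y)=\exp(-|y-Hx|^2/2\sigma^2)$ has a computable Lipschitz constant and a computable positive lower bound. Let $f$ be 1-Lipschitz with $f(0)=0$. Then $\int fL\,d\nu$ and $\int L\,d\nu$ are bounded by $1$ in absolute value, and are Lipschitz in $(\nu,y)$ with computable constants independent of $f$. So their quotient is Lipschitz with such a constant too. Taking the supremum over $f$ bounds the first term. The density $p_\nu$ is a constant multiple of $\int L\,d\nu$. ∎

**Lemma 5.2.** *The maps $\underline\Psi,\overline\Psi$ take values in $[-2,2]$ and are $(6/\beta)$-Lipschitz with respect to $\mathcal W$.*

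*Proof.* By reflection it suffices to treat $\overline\Psi$. Put $g_\nu(u)=\int(t-u)_+\,d\nu(t)$ and $u=\overline\Psi(\nu)$. Since $g_\nu(-2)\ge1$ and $g_\nu(1)=0$, we have $u\in(-2,1)$. Hence $\beta/2\le3\,\nu((u,1])$. If $u'=\overline\Psi(\nu')<u$, then

$$\mathcal W(\nu,\nu')\ge g_\nu(u')-g_{\nu'}(u')=g_\nu(u')-g_\nu(u)\ge\frac\beta6\,(u-u').\qquad∎$$

For a finitely supported measure with computable weights, both endpoints can be computed to any precision by monotone root finding.

**5.2. Results from the literature.** Let $w$ be a bounded random vector and $y=w+\sigma e$, with density $p$. Differentiating under the integral gives the standard identities

$$M(y):=\mathbb E[w\mid y]=y+\sigma^2\nabla\log p(y),\qquad DM(y)=\sigma^{-2}\operatorname{Cov}(w\mid y). \tag{5.1}$$

**Theorem 5.3** (D. Guo, S. Shamai and S. Verdú [14]). *Let $w$ be a bounded random vector, let $e$ be standard Gaussian and independent of $(w,U)$, and let $y^t=w+t^{-1/2}e$. Then*

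$$I(w;y^t\mid U)=\frac12\int_0^t\mathbb E\big|w-\mathbb E[w\mid y^s,U]\big|^2\,ds.$$

This form follows from the usual one by conditioning on $U$.

A *cellular automaton* over a finite alphabet $\Sigma$ is a map $T:\Sigma^{\mathbb Z^2}\to\Sigma^{\mathbb Z^2}$ such that $(Tz)_c$ is a fixed function of $z_{c+B_1}$. Larger neighbourhoods reduce to this case by grouping sites. We call $T$ *balanced on $B_R$* if $(Tz)_{B_R}$ is uniform when the $z_c$ are independent and uniform. For given $T$ and $R$, this is decidable by counting.

**Theorem 5.4.**

- (i) (A. Maruoka and M. Kimura [19]) *$T$ is surjective if and only if it is balanced on every $B_R$.*
- (ii) (J. Kari [18]) *It is undecidable whether a given $T$ is surjective.*

## 6. Proof of the main results

**6.1. Locality of planar denoising – The key to the existence of algorithms.** In this subsection $w:\mathbb Z^2\to[-1,1]^m$ is shift invariant and $r$-dependent, and $y^t=w+t^{-1/2}e$. With $\Lambda=\{1,\dots,L\}^2$, define

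$$\rho_L(t)=\frac{1}{mL^2}\,\mathbb E\big|w_\Lambda-\mathbb E[w_\Lambda\mid y^t_\Lambda]\big|^2,\qquad \rho_\infty(t)=\frac1m\,\mathbb E\big|w_0-\mathbb E[w_0\mid y^t]\big|^2.$$

Minimum mean square errors are non-increasing in $t$ and in the information available. In particular $0\le\rho_\infty\le\rho_L\le\rho_\ell\le1$ whenever $\ell$ divides $L$.

The first lemma trades all the information outside $\Lambda$ for slightly less noise inside it.

**Lemma 6.1.** *Let $0<h\le1$ and $t'=(1+h)t$. Then $\rho_L(t')\le\rho_\infty(t)+8r/(hL)$.*

*Proof.* Let $U=w_{\Lambda^c}$. Let $\partial$ be the set of sites of $\Lambda$ within distance $r$ of $\Lambda^c$, so that $|\partial|\le4rL$. Since $y^{t'}_{\Lambda\setminus\partial}$ is independent of $U$, the chain rule and the capacity of the Gaussian channel give

$$I(y^{t'}_\Lambda;U)=I\big(y^{t'}_\partial;U\mid y^{t'}_{\Lambda\setminus\partial}\big)\le I(y^{t'}_\partial;w_\partial)\le\frac{m|\partial|}{2}\log(1+t')\le4mrLt.$$

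On the other hand, $I(y_\Lambda^{t'};U)=I(w_\Lambda;y^{t'}_\Lambda)-I(w_\Lambda;y^{t'}_\Lambda\mid U)$. By Theorem 5.3 this equals

$$\frac12\int_0^{t'}\Big(\mathbb E\big|w_\Lambda-\mathbb E[w_\Lambda\mid y^s_\Lambda]\big|^2-\mathbb E\big|w_\Lambda-\mathbb E[w_\Lambda\mid y^s_\Lambda,U]\big|^2\Big)\,ds.$$

The integrand is non-negative. For $s\in[t,t']$, its first term is at least $mL^2\rho_L(t')$. Its second term is at most $mL^2\rho_\infty(t)$, because $y^t_{\Lambda^c}$ is obtained from $U$ by adding independent noise. Therefore $\tfrac12ht\,mL^2(\rho_L(t')-\rho_\infty(t))\le4mrLt$. ∎

The second lemma shows that the posterior has no direction with variance of the order of the dimension.

**Lemma 6.2.** *Let $V$ be a random vector in $[-1,1]^n$, $y=V+\sigma e$ and $C=\operatorname{Cov}(V\mid y)$. Then $\mathbb E\operatorname{tr}C^2\le2\sigma^2n^{3/2}$.*

*Proof.* Let $M=\mathbb E[V\mid y]$ and $X=|V-M|^2\in[0,4n]$. Gaussian integration by parts and (5.1) give

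$$\mathbb E\big[X(|e|^2-n)\big]=\mathbb E[e\cdot\nabla_eX]=-\frac2\sigma\,\mathbb E\big[e^{\mathsf T}C(V-M)\big].$$

Write $\sigma e=(y-M)-(V-M)$. The first part contributes zero, since $\mathbb E[V-M\mid y]=0$. So the right side equals $2\sigma^{-2}\,\mathbb E\operatorname{tr}C^2$. The left side equals $\mathbb E[(X-2n)(|e|^2-n)]$, which is at most $2n\sqrt{2n}$. ∎

The third lemma bounds the cost of changing the noise level.

**Lemma 6.3.** *Let $t'=(1+h)t$ with $h>0$, and let $n=mL^2$. Let $\mathbb P$ and $\mathbb P'$ be the laws of $(w_\Lambda,y^t_\Lambda)$ and $(w_\Lambda,y^{t'}_\Lambda)$. Then*

- (i) $(\mathbb E'Z)^2\le\exp(nh^2/2)\,\mathbb EZ^2$ *for every bounded $Z$;*
- (ii) $\rho_L(t)\le\rho_L(t')+2h\sqrt n$.

*Proof.* Let $D=d\mathbb P'/d\mathbb P$. A Gaussian integral gives

$$\mathbb ED^2=\Big(1+\frac{h^2}{1+2h}\Big)^{n/2}\le\exp(nh^2/2),$$

and (i) follows from Cauchy–Schwarz. In (ii) we may assume $nh^2\le1$. Let $X\in[0,4]$ be the squared error per entry of the estimator that is optimal for $t'$. Then

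$$\rho_L(t)-\rho_L(t')\le\mathbb E[(1-D)(X-2)]\le2\big(\exp(nh^2/2)-1\big)^{1/2}\le2h\sqrt n.\qquad∎$$

Lemma 6.1 is useful when $h$ is a large multiple of $1/L$. In the plane, $nh^2$ then stays bounded as $L$ grows. This is where the dimension of the lattice matters.

**Proposition 6.4.** *Let $y=w+\sigma e$ and $0<\varepsilon<1$, and put*

$$\gamma=\frac{\varepsilon^2}{32}\exp\Big(-\frac{512\,mr^2}{\varepsilon^2}\Big),\qquad q=\Big\lceil\frac{256\,r\sqrt m}{\varepsilon^2}\Big\rceil,\qquad\ell_0=\Big\lceil\frac{4\sigma^2}{\gamma^2}\Big\rceil.$$

*For every $R\ge\ell_0\,q^{\lceil1/\gamma\rceil}$ we have $\mathbb E\big|\mathbb E[w_0\mid y]-\mathbb E[w_0\mid y_{B_R}]\big|^2\le m\varepsilon$.*

*Proof.* Let $t=\sigma^{-2}$. We claim that for $\ell\ge\ell_0$ and $L=q\ell$,

$$\rho_\ell(t)>\rho_\infty(t)+\varepsilon\quad\Longrightarrow\quad\rho_\ell(t)-\rho_L(t)>\gamma. \tag{6.1}$$

Assume the left side, and take $h=32r/(\varepsilon L)\le1$ and $t'=(1+h)t$. Lemma 6.1 gives $\rho_L(t')\le\rho_\infty(t)+\varepsilon/4$. Lemma 6.3(ii), applied to a square of side $\ell$, gives $\rho_\ell(t')\ge\rho_\ell(t)-\varepsilon/4$. Hence

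$$\rho_\ell(t')-\rho_L(t')\ge\varepsilon/2. \tag{6.2}$$

Let $n=mL^2$. We consider three estimators of $w_\Lambda$, each regarded as a function $\mathbb R^n\to[-1,1]^n$ of the measurements on $\Lambda$. The first two, $M$ and $M'$, are the posterior means for $t$ and $t'$. The third, $g$, cuts $\Lambda$ into squares of side $\ell$ and applies the posterior mean for $t$ to each square separately. Define

$$Z=\frac1n\,\langle w_\Lambda-g,\ M'-g\rangle.$$

Under $\mathbb P'$, the conditional mean of $w_\Lambda$ is $M'$. So, by (6.2),

$$\mathbb E'Z=\frac1n\,\mathbb E'|M'-g|^2=\frac1n\Big(\mathbb E'|w_\Lambda-g|^2-\mathbb E'|w_\Lambda-M'|^2\Big)\ge\rho_\ell(t')-\rho_L(t')\ge\frac\varepsilon2.$$

Since $nh^2/2=512\,mr^2/\varepsilon^2$, Lemma 6.3(i) yields $\mathbb EZ^2\ge8\gamma$.

Under $\mathbb P$, write $w_\Lambda-g=(w_\Lambda-M)+(M-g)$, and let $C$ be the posterior covariance. The cross term in $\mathbb EZ^2$ vanishes on conditioning on the measurements. Using $|M'-g|^2\le4n$ and Lemma 6.2, we obtain

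$$\mathbb EZ^2\le\frac4n\,\mathbb E\sqrt{\operatorname{tr}C^2}+\frac4n\,\mathbb E|M-g|^2\le6\sigma n^{-1/4}+4\big(\rho_\ell(t)-\rho_L(t)\big).$$

The first term is at most $3\gamma$, because $n^{1/4}\ge\sqrt{\ell_0}\ge2\sigma/\gamma$. This proves (6.1).

Now let $L=\ell_0\,q^{\lceil1/\gamma\rceil}$. If $\rho_L(t)>\rho_\infty(t)+\varepsilon$, then (6.1) applies at every earlier scale $\ell_0q^j$. The decrements sum to more than $1$, which is impossible. So $\rho_L(t)\le\rho_\infty(t)+\varepsilon$.

For $R\ge L$ we have $\Lambda\subset p+B_R$ for every $p\in\Lambda$. Shift invariance then gives $\mathbb E|w_0-\mathbb E[w_0\mid y_{B_R}]|^2\le m\rho_L(t)$. Subtracting $m\rho_\infty(t)$ finishes the proof. ∎

**6.2. From posterior means to interval networks.** Intervals depend on more than the posterior mean. However, under Gaussian noise the mean, as a function of the measurements, determines the whole law. In the notation of §5.1 with $H$ the identity, set

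$$\mathcal D(\nu,\nu')=\int\big|\operatorname{mean}\nu^y-\operatorname{mean}(\nu')^y\big|^2p_\nu(y)\,dy,\qquad \mathcal T(\nu,\nu')=\int\mathcal W\big(\nu^y,(\nu')^y\big)\,p_\nu(y)\,dy.$$

**Lemma 6.5.** *From $k,\sigma,\varepsilon$ one can compute $J\in\mathbb N$ such that $\mathcal T\le\varepsilon+J\mathcal D$ for all pairs of probability measures on $[-1,1]^k$.*

*Proof.* The factors multiplying $p_\nu$ are bounded, and the tails of $p_\nu$ are uniformly Gaussian. By Lemma 5.1, $\mathcal D$ and $\mathcal T$ therefore have computable moduli of continuity with respect to $\mathcal W$. They can also be evaluated to any precision at finitely supported rational measures. The space of pairs is compact, with computable finite nets of such measures. Hence $\max(\mathcal T-J\mathcal D)$ is computable for each $J$.

If $\mathcal D(\nu,\nu')=0$, then (5.1) gives $\nabla\log p_\nu=\nabla\log p_{\nu'}$ everywhere, so $p_\nu=p_{\nu'}$. Taking Fourier transforms gives $\nu=\nu'$, and so $\mathcal T=0$. The increasing open sets $\{\mathcal T-J\mathcal D<\varepsilon\}$ thus cover the space of pairs, and by compactness one of them is the whole space. We find such a $J$ by approximating the maxima for all $J$ in parallel. ∎

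We now return to the model (2.1).

**Proposition 6.6.** *From $A,\sigma,b,r,K,\varepsilon$ one can compute $R\ge b$ such that, for all $\mu\in\mathcal P(b,r)$ and $i\in\mathcal I$,*

$$\mathbb E\,\mathcal W\big(\pi_i,\operatorname{Law}(x_i\mid y_{B_R})\big)\le2\eta_{K,i}(\mu)+\varepsilon.$$

*Proof.* Let $w=Ax$ and $S=B_{K+b}$. Take $J$ from Lemma 6.5, with dimension $m|S|$ and tolerance $\varepsilon/(2K)$. If each cell is regarded as a single site with $mb^2$ channels, then $w$ is shift invariant and $(r+2a)$-dependent, with entries in $[-1,1]$. Applying Proposition 6.4 to the cells that meet $S$, we compute $R\ge K+b$ with

$$\mathbb E\big|\mathbb E[w_S\mid y]-\mathbb E[w_S\mid y_{B_R}]\big|^2\le\frac{\varepsilon}{2KJ}. \tag{6.3}$$

Consider the random measures $\nu=\operatorname{Law}(w_S\mid y_{S^c})$ and $\nu'=\operatorname{Law}(w_S\mid y_{B_R\setminus S})$. Both are functions of $y_{S^c}$, and given $y_{S^c}$ the vector $y_S$ has density $p_\nu$. By Bayes' rule,

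$$\operatorname{Law}(w_S\mid y)=\nu^{y_S},\qquad\operatorname{Law}(w_S\mid y_{B_R})=(\nu')^{y_S}.$$

So the left side of (6.3) is $\mathbb E\,\mathcal D(\nu,\nu')$, and

$$\mathbb E\,\mathcal W\big(\operatorname{Law}(w_S\mid y),\operatorname{Law}(w_S\mid y_{B_R})\big)=\mathbb E\,\mathcal T(\nu,\nu')\le\varepsilon/K.$$

For a $K$-Lipschitz $f$, the two conditional laws of $f(w_S)$ are therefore at expected distance at most $\varepsilon$. Under either conditioning, the laws of $x_i$ and of $f(w_S)$ are at expected distance at most $\mathbb E|x_i-f(w_S)|$. Apply the triangle inequality and take the infimum over $f$. ∎

**Lemma 6.7.** *If $\operatorname{rank}(A)=N$, then from $A,r,\varepsilon$ one can compute $K$ such that $\eta_{K,i}(\mu)\le\varepsilon$ for all $\mu\in\mathcal P(b,r)$ and all $i$.*

*Proof.* We use the Landweber iteration. The operators

$$D_j=(\mathrm{Id}-A^*A)^j,\qquad P_j=\sum_{l<j}(\mathrm{Id}-A^*A)^lA^*$$

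are finite convolutions with rational coefficients, and $x=P_jAx+D_jx$. By Parseval's identity, the sum of the squared coefficients of $D_j$ is

$$d_j=\frac1{(2\pi)^2}\int\big\|(\mathrm{Id}-\hat A(\xi)^*\hat A(\xi))^j\big\|_{\mathrm F}^2\,d\xi.$$

We have $\|\hat A(\xi)\|\le1$. Some $N\times N$ minor of $\hat A$ is a non-zero trigonometric polynomial, so $\hat A(\xi)$ is injective for almost every $\xi$. Dominated convergence gives $d_j\to0$.

Each entry of $x$ has variance at most $1$ and is correlated with at most $N(2r+1)^2$ entries. Hence $\operatorname{Var}(D_jx)_i\le N(2r+1)^2d_j$. Search for a $j$ for which this bound is at most $\varepsilon^2$, and take $f(w)=(P_jw)_i+\mathbb E(D_jx)_i$. The window and the Lipschitz constant of $f$ are computable and do not depend on $\mu$. ∎

**Proposition 6.8.** *Let $\Psi$ be $\underline\Psi$, $\overline\Psi$ or the mean, and let $\lambda=6/\beta$. From $A,\sigma,\beta,b,r,K,\varepsilon$ one can compute $R,n,\delta$ and a procedure that turns $n$ patches on $B_{R+a}$ into a network $\psi$ of radius $R$, with the following property. For every $\mu\in\mathcal P(b,r)$, with probability at least $1-\varepsilon$ and for every $\delta$-corruption,*

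$$\mathbb E\,|\psi_i(y)-\Psi(\pi_i)|\le2\lambda\,\eta_{K,i}(\mu)+\varepsilon\qquad(i\in\mathcal I).$$

*Such a network can also be computed deterministically from a generator of $\mu$.*

*Proof.* Take $R$ from Proposition 6.6 with tolerance $\varepsilon/(4\lambda)$. Let $\nu$ be the law of $x_{B_{R+a}}$, and write $y_{B_R}=Hx_{B_{R+a}}+\sigma e$. Then $\operatorname{Law}(x_i\mid y_{B_R})$ is the $i$-th marginal $\nu^y_i$ of the posterior in §5.1. By Lemma 5.2,

$$\mathbb E\,|\Psi(\nu_i^y)-\Psi(\pi_i)|\le2\lambda\,\eta_{K,i}(\mu)+\varepsilon/4.$$

Since $\|Ax\|_\infty\le1$, we can compute $Y$ such that $\mathbb P(\|y_{B_R}\|_\infty>Y)\le\varepsilon/16$ for all priors. Take $\Gamma$ from Lemma 5.1.

Let $\hat\nu$ be a finitely supported rational measure with $\mathcal W(\hat\nu,\nu)\le\varepsilon/(4\lambda\Gamma)$. Lemma A.2 provides it from corrupted patches. From a generator one computes $\hat\nu=\nu$ exactly.

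On the cube $\|y_{B_R}\|_\infty\le Y$, the function $y\mapsto\Psi(\hat\nu_i^y)$ is computable, $\lambda\Gamma$-Lipschitz and within $\varepsilon/4$ of $\Psi(\nu^y_i)$. Lemma A.1 gives a network $\psi_i$, with values in $[-2,2]$, that approximates it to within $\varepsilon/4$ there. The complement of the cube contributes at most $4\cdot\varepsilon/16$. Adding the four errors proves the claim. ∎

**6.3. Hidden symmetry breaking – The key to the non-existence of algorithms.** We first show that relative signs can be read over arbitrarily long distances.

**Lemma 6.9.** *Let $s\in\{\pm1\}^{B_{2L}}$. Suppose that the product $s_cs_{c'}$ is observed on every nearest-neighbour edge, with independent sign errors of probability $\theta\le1/144$. Let $\hat s$ maximise the number of agreements with the observations, subject to $\hat s_0=1$. Then $\mathbb P(\hat s_c\ne s_0s_c)\le500\sqrt\theta$ for every $c\in B_L$.*

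*Proof.* If $\hat s_c\neq s_0s_c$, the edges across which $\hat ss$ changes sign separate $0$ from $c$. A minimal separating subset of them is the edge boundary of a connected set with connected complement. Flipping $\hat s$ on that set cannot increase the number of agreements. So at least half of the edges of this cut were observed wrongly. For a fixed cut with $k$ edges, this has probability at most $2^k\theta^{k/2}$.

Such a cut is a simple cycle of the planar dual graph. If it avoids the outer face, it surrounds $0$ or $c$, and crosses one of the first $k$ edges on the horizontal ray from that point. There are at most $2k\,3^k$ such cycles. Otherwise it starts at one of the $16L$ boundary edges and reaches an edge of $B_L$, so $k\ge L$. There are at most $16k\,3^k$ of these. The total probability is at most $18\sum_{k\geq1}k(6\sqrt\theta)^k\le432\sqrt\theta$. ∎

*The construction.* Let $1\le\operatorname{rank}(A)<N$. On finitely supported images, $A$ acts as a matrix of Laurent polynomials over $\mathbb Q$, of rank less than $N$. Clearing denominators in a null vector gives a finitely supported rational image $v\ne0$ with $Av=0$. Scale it so that $\|v\|_\infty=1$ and one distinguished entry equals $1$. Since $A\ne0$, there is also an image $v'$ with a single non-zero entry, equal to $1$, such that $Av'\ne0$.

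After translations, $v$, $v'$ and $Av'$ are supported in a *tile* $\{0,\dots,k-1\}^2$. Set

$$\eta_A=\frac{\|v\|_1}{8Nk^2},\qquad c_A=\frac1{4\|v\|_1},\qquad K_A=\max\big\{k,\lceil1/\|Av'\|_\infty\rceil\big\}.$$

Choose an integer $n\ge10^4\sigma_0/(\beta|Av'|)$ such that $j=n^2\eta/\eta_A$ is an integer, and let $b=2nk$. A cell consists of $4n^2$ tiles. In the same way in every cell, choose three disjoint groups of $n^2$ tiles and a fourth group of $j\le n^2$ further tiles.

Let $T$ be a cellular automaton over an alphabet $\Sigma$, which we identify with a cyclic group. For each cell $c$, draw independent uniform variables $s_c,s_c'\in\{\pm1\}$ and $z_c,z_c'\in\Sigma$. Form the ordered pair $\omega_c=(\omega_c(1),\omega_c(-1))\in\Sigma^2$ by

$$\omega_c(s_c)=(Tz)_c,\qquad\omega_c(-s_c)=z_c'.$$

So $s_c$ decides in which position the output of the automaton is written. Fix an injection $\iota:\Sigma^2\to\mathbb Q\cap[0,\tau]$, say with equally spaced values, and define

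$$\alpha^1_c=s_cs_{c+(1,0)},\qquad\alpha^2_c=s_cs_{c+(0,1)},\qquad\alpha^3_c=\iota(\omega_c),\qquad\alpha^4_c=s'_c\,\mathbf 1\{s_c=1\}.$$

In cell $c$, the image equals $\alpha^l_cv'$ on each tile of group $l$ for $l=1,2,3$. It equals $\alpha_c^4v$ on each tile of group 4, and it vanishes elsewhere. This defines a generator $G_T$, computable from $T$, with prior $\mu_T\in\mathcal P(b,3b)$.

The field $Ax$ equals $\alpha^l_cAv'$ on each tile of group $l\le3$, and vanishes elsewhere. Correlating $y$ with $Av'$ and averaging over a group gives statistics

$$Y^l_c=\alpha^l_c+\frac{\sigma}{n|Av'|}\,g^l_c\qquad(l=1,2,3),$$

where the $g_c^l$ are independent standard Gaussians. By Chebyshev's inequality, the signs of $Y_c^1$ and $Y_c^2$ are wrong with a probability $\theta$ that satisfies

$$1000\sqrt\theta\le\beta/10. \tag{6.4}$$

**Lemma 6.10.** *If $T$ is balanced on $B_R$, then $s_0$ is independent of $y_{B_R}$.*

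*Proof.* The vector $y_{B_R}$ is a function of the noise and of $(\alpha^1_c,\alpha^2_c,\omega_c)_{c\in B_R}$. Given $s$, the pairs $(\omega_c)_{c\in B_R}$ are independent and uniform, so they are independent of $s$. The fields $\alpha^1,\alpha^2$ are unchanged under $s\mapsto-s$. Hence $(s_0,y_{B_R})$ and $(-s_0,y_{B_R})$ have the same law. ∎

We call the $j$ distinguished entries of the copies of $v$ in cell $0$ *special*.

**Proposition 6.11.** *Suppose that $T$ is not surjective, that $i$ is special and that $\Phi_i=0$. Then $\mathbb E[s_0\,\overline\phi^*_i]\ge1/4$.*

*Proof.* **Step 1: an unbiased local estimator of $s_c$.** By Theorem 5.4(i), $Tz$ is not uniform on some square. Its law therefore has a non-zero Fourier coefficient at a non-trivial character. That is, there are a finite set $S$, which we may translate to contain $0$, and non-trivial characters $\chi_u$ of $\Sigma$, such that

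$$\lambda:=\mathbb E\prod_{u\in S}\chi_u\big((Tz)_u\big)\ne0.$$

For $t\in\{\pm1\}^S$ we have

$$\mathbb E\Big[\prod_{u\in S}\chi_u\big(\omega_{c+u}(t_u)\big)\,\Big|\,s\Big]=\lambda\,\mathbf 1\{t_u=s_{c+u}\text{ for all }u\in S\}. \tag{6.5}$$

Indeed, a mismatch at $u$ produces the factor $\chi_u(z'_{c+u})$, which has mean zero and is independent of the others.

Gaussian densities with a common variance and distinct means are linearly independent, so their Gram matrix is invertible. Taking linear combinations of these densities, we find bounded functions $f_{u,\pm1}$ with

$$\mathbb E\big[f_{u,\pm1}(Y^3_c)\mid\omega_c\big]=\chi_u\big(\omega_c(\pm1)\big).$$

Define

$$F_c=\operatorname{Re}\Big(\frac1\lambda\sum_{t\in\{\pm1\}^S}t_0\prod_{u\in S}f_{u,t_u}(Y^3_{c+u})\Big),$$

and let $\mathcal G$ be the σ-algebra generated by $s,Y^1,Y^2$. By (6.5) and the independence of the noise, $\mathbb E[F_c\mid\mathcal G]=s_c$. The $F_c$ are uniformly bounded, and given $\mathcal G$ they have a finite range of dependence. The bound and the range may be enormous, but they do not depend on the scale $L$ used next.

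**Step 2: recovering $s_0$.** Apply Lemma 6.9 to the signs of $Y^1,Y^2$, and consider the function of the measurements

$$\Theta_L=\frac1{|B_L|}\sum_{c\in B_L}\hat s_cF_c.$$

Since $\hat s$ is $\mathcal G$-measurable, the conditional variance of $\Theta_L$ given $\mathcal G$ is $O(L^{-2})$. Its conditional mean is the average of $\hat s_cs_c$, which is within $1000\sqrt\theta$ of $s_0$ in $L^1$. By (6.4),

$$\limsup_{L\to\infty}\mathbb P(\operatorname{sign}\Theta_L\ne s_0)\le\limsup_{L\to\infty}\mathbb E|\Theta_L-s_0|\le\beta/10.$$

Let $Q=\mathbb P(s_0=1\mid y)$. No estimator of $s_0$ has a smaller error probability than the Bayes rule, so

$$\mathbb E\min\{Q,1-Q\}\le\beta/10. \tag{6.6}$$

**Step 3: the optimal interval.** We have $x_i=s_0'\mathbf 1\{s_0=1\}$, and $s_0'$ is independent of $(s,y)$. Thus $\pi_i$ gives mass $Q/2$ to each of $\pm1$ and mass $1-Q$ to $0$. By (2.3), $\overline\phi_i^*=(1-\beta/Q)_+$, read as $0$ when $Q=0$. We claim that

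$$(2Q-1)\Big(1-\frac\beta Q\Big)_+\ge(1-\beta)Q-\Big(1+\frac1\beta\Big)\min\{Q,1-Q\}.$$

For $Q\ge1/2$, the inequality $2-1/Q\le Q$ shows that the left side is at least $(1-\beta)Q-(1-Q)$. For $Q<1/2$, the left side is at least $-\mathbf 1\{Q>\beta\}\ge-Q/\beta$, and the right side is at most $-Q/\beta$. This proves the claim.

Now take expectations, using $\mathbb E[s_0\mid y]=2Q-1$, $\mathbb EQ=1/2$ and (6.6):

$$\mathbb E[s_0\,\overline\phi^*_i]\ge\frac{1-\beta}2-\frac{1+\beta}{10}\ge\frac14.\qquad∎$$

**Remark 6.12.** Let $\mu_\circ$ be the prior obtained by setting $\alpha^3=0$. Under $\mu_\circ$ we have $Q=1/2$, so $\overline\phi^*_i=1-2\beta$ at a special entry with $\Phi_i=0$. Under $\mu_T$ with $T$ not surjective, Proposition 6.11 gives $\mathbb E|\overline\phi^*_i-(1-2\beta)|\ge1/4$, however small $\tau$ is.

**6.4. Proofs of Theorems 3.1–3.3.**

*Proof of Theorem 3.2.* Apply Proposition 6.8 to $\underline\Psi$ and $\overline\Psi$, with $\varepsilon/2$ in place of $\varepsilon$. Taking a minimum or a maximum with $\Phi_i$ does not increase distances. By (2.3), the error in (2.4) is at most $(24/\beta)\,\eta_K(\mu)+\varepsilon$. The last assertion is Lemma 6.7. ∎

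*Proof of Theorem 3.3.* Use the generators $G_T$, indexed by all cellular automata. Every entry outside group 4 is either zero or a fixed multiple of an entry of $Ax$ in the same tile. So $\eta_{K_A,i}=0$ for these entries. Taking $f=0$ on group 4 gives

$$\eta_{K_A}(\mu_T)\le\frac{j\|v\|_1}{2Nb^2}=\eta.$$

Part (c) holds with the prior $\mu_\circ$ of Remark 6.12.

For (a), the posterior mean vanishes on group 4, because $s'$ is independent of $(s,y)$. Let $\Phi^{T,\varepsilon}$ be zero there. On the other entries, use Proposition 6.8 with $\Psi$ the mean. The resulting radius does not depend on $T$.

For (b), note that each of the listed maps $\Phi$ vanishes at the special entries. Suppose that $T$ is balanced on $B_R$ but not surjective, and let $\overline\phi_i$ be any integrable function of $y_{B_R}$. By Lemma 6.10 and Proposition 6.11,

$$\mathbb E|\overline\phi_i^*-\overline\phi_i|\ge\mathbb E\big[s_0(\overline\phi_i^*-\overline\phi_i)\big]\ge\frac14$$

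at every special entry. The special entries form a fraction $j/(Nb^2)=2\eta/\|v\|_1$ of $\mathcal I$. So the error in (2.4) is at least $2c_A\eta$.

Together with Theorem 5.4(i), this shows that whenever a $c_A\eta$-accurate pair of radius at most $R$ exists,

$$T\text{ is surjective}\iff T\text{ is balanced on }B_R.$$

The right side is decidable. A computable bound on the radius would therefore contradict Theorem 5.4(ii).

Finally, suppose that a randomised algorithm succeeds with probability greater than $1/2$ for every $T$. By (a), it gains nothing from being given the networks $\Phi^{T,\varepsilon}$. Simulate it on all finite sequences of coin tosses, until the halting runs found have total probability greater than $1/2$. At least one of these runs is successful. The largest radius among their outputs is then a computable bound, which is a contradiction. ∎

*Proof of Theorem 3.1.* If $\operatorname{rank}(A)=N$, then (ii) and (iii) follow from Theorem 3.2. Statement (iv) follows in the same way from the deterministic part of Proposition 6.8. If $A=0$, then $y$ is independent of $x$ and the left side in Proposition 6.6 vanishes. The same arguments then apply without the term $\eta_{K,i}$.

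If $1\le\operatorname{rank}(A)<N$, apply Theorem 3.3(b) with $\Phi=0$. It contradicts (iv) directly. It contradicts (ii) because all the $\mu_T$ lie in one class $\mathcal P(b,3b)$. It contradicts (iii) because a randomised algorithm can sample patches from $G_T$ by itself. ∎

## Appendix A. ReLU networks and corrupted training sets

We record the two standard approximation facts used above.

**Lemma A.1.** *Let $f:[-Y,Y]^k\to[-2,2]$ be $\Gamma$-Lipschitz, with $\Gamma$ rational. For every $\varepsilon>0$ there is a ReLU network $\mathbb R^k\to[-2,2]$ with rational weights that is within $\varepsilon$ of $f$ on the cube. It can be computed from approximate values of $f$.*

*Proof.* Let $h=\varepsilon/(1+2\Gamma)$. Take a finite rational $h$-net $\{y^l\}$ of the cube, and rationals $f_l$ with $|f_l-f(y^l)|\le h$. On the cube,

$$f(y)-h\le\min_l\big(f_l+\Gamma\|y-y^l\|_\infty\big)\le f(y)+h+2\Gamma h.$$

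Clip the middle expression to $[-2,2]$. The result is built from rational affine maps by finitely many maxima and minima, and so it is a ReLU network. ∎

**Lemma A.2.** *From $k$ and $h,\varepsilon>0$ one can compute $n$ and $\delta>0$ with the following property. For every probability measure $\nu$ on $[-1,1]^k$, with probability at least $1-\varepsilon$, every $\delta$-corruption of $n$ independent samples has, after clipping to the cube, an empirical measure within distance $h$ of $\nu$ in $\mathcal W$.*

*Proof.* Partition the cube into $M$ boxes $E$ of diameter at most $h/4$. The uncorrupted empirical measure $\nu_n$ satisfies

$$\mathcal W(\nu_n,\nu)\le\frac h4+\sum_E|\nu_n(E)-\nu(E)|.$$

The sum has expectation at most $\sqrt{M/n}$. If $n\ge16M/(\varepsilon h)^2$, then by Markov's inequality it is at most $h/4$ with probability at least $1-\varepsilon$. A $\delta$-corruption followed by clipping moves $\nu_n$ by at most $3\delta$. Take $\delta=h/6$. ∎

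## References

[1] E. Abbe, L. Massoulié, A. Montanari, A. Sly, and N. Srivastava. Group synchronization on grids. *Mathematical Statistics and Learning*, 1, 2018.

[2] N. L. Ackerman, C. E. Freer, and D. M. Roy. On the computability of conditional probability. *Journal of the ACM*, 66(3), 2019.

[3] M. Aizenman and J. Wehr. Rounding effects of quenched randomness on first-order phase transitions. *Communications in Mathematical Physics*, 130(3):489–528, 1990.

[4] A. Bastounis, A. C. Hansen, and V. Vlačić. The extended Smale's 9th problem. *arXiv:2110.15734*, 2021.

[5] S. Chatterjee. Absence of replica symmetry breaking in the random field Ising model. *Communications in Mathematical Physics*, 337, 2015.

[6] S. Chatterjee. On the decay of correlations in the random field Ising model. *Communications in Mathematical Physics*, 362, 2018.

[7] M. J. Colbrook, V. Antun, and A. C. Hansen. The difficulty of computing stable and accurate neural networks. *Proc. Natl. Acad. Sci. USA*, 119(12):e2107151119, 2022.

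[8] P. Dario, M. Harel, and R. Peled. Quantitative disorder effects in low-dimensional spin systems. *arXiv:2101.01711*, 2021.

[9] A. El Alaoui and A. Montanari. On the computational tractability of statistical estimation on amenable graphs. *arXiv:1904.03313*, 2019.

[10] L. E. Gazdag, V. Antun, and A. C. Hansen. Instability in deep learning – When algorithms cannot compute uncertainty quantifications for neural networks. Preprint.

[11] A. Globerson, T. Roughgarden, D. Sontag, and C. Yildirim. How hard is inference for structured prediction? In *International Conference on Machine Learning*, 2015.

[12] S. Goldstein, T. Kuna, J. L. Lebowitz, and E. R. Speer. Translation invariant extensions of finite volume measures. *arXiv:1508.04448*, 2015.

[13] N. M. Gottschling, V. Antun, B. Adcock, and A. C. Hansen. The troublesome kernel. *arXiv:2001.01258*, 2020.

[14] D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory*, 51(4):1261–1282, 2005.

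[15] F. Hu, G. Liu, Y. F. Zhang, and X. Gao. Local diffusion models and phases of data distributions. *arXiv:2508.06614*, 2025.

[16] D. Iagaru, N. M. Gottschling, A. C. Hansen, and J. Garnier. On hallucinations in inverse problems: Fundamental limits and provable assessment methods. *arXiv:2605.13146*, 2026.

[17] Y. Imry and S.-K. Ma. Random-field instability of the ordered state of continuous symmetry. *Physical Review Letters*, 35:1399–1401, 1975.

[18] J. Kari. Reversibility and surjectivity problems of cellular automata. *Journal of Computer and System Sciences*, 48(1):149–182, 1994.

[19] A. Maruoka and M. Kimura. Condition for injectivity of global maps for tessellation automata. *Information and Control*, 32(2):158–162, 1976.

[20] M. H. Nguyen, Q. B. Do, E. Pauwels, and P. Weiss. An analytic theory of convolutional neural network inverse problems solvers. *arXiv:2601.10334*, 2026.

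[21] L. Oala, C. Heiß, J. Macdonald, M. März, W. Samek, and G. Kutyniok. Interval neural networks: Uncertainty scores. *arXiv:2003.11566*, 2020.

[22] P. Rebeschini and R. van Handel. Phase transitions in nonlinear filtering. *Electronic Journal of Probability*, 20, 2015.

[23] B. Sprungk. On the local Lipschitz stability of Bayesian inverse problems. *Inverse Problems*, 36(5), 2020.

[24] Z. Wang and M. Navascués. Two dimensional translation-invariant probability distributions: Approximations, characterizations and no-go theorems. *arXiv:1703.05640*, 2017.
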